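\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calI}{\mathcal I}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calR}{\mathcal R}
\newcommand{\calT}{\mathcal T}
\newcommand{\calV}{\mathcal V}
\newcommand{\calW}{\mathcal W}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fw}{\mathfrak w}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
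\newtheorem{remark}{Remark}

\title{\bf Distribution Steering through a Fixed Linear View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution steering usually lets each member of an ensemble feed back its whole state. We ask what remains possible when it feeds back only a fixed linear view of that state, without memory. The plant $\dot x=Ax+Bu$ is noise-free and has dimension $n\ge2$, the feedback $u=k(t,Cx)$ is Lipschitz in the output, the initial law is a known density, and both marginals have finite second moments. We prove that every density can be steered arbitrarily close to every target, over every horizon, if and only if the plant is controllable and observable, $CB\ne0$, and, in the single-input single-output case, $(CB)(CA^2B)<(CAB)^2$. For controllable and observable plants with $CB=0$, we show that the Wasserstein closure of the reachable set consists of the laws that are no more concentrated than the freely evolved initial law. Finally, we consider exact steering of a controllable plant, allowing the gain to be unbounded near the terminal time. The infimal energy equals the full-information optimal transport cost, for all marginals and horizons, if and only if the plant is observable, $CB\neq0$, and $\rank C\ge2$.
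\end{abstract}

\section{Introduction}
The Benamou--Brenier formula \cite{BB} identifies quadratic optimal transport with minimum-energy control of an ensemble of integrators. The identification extends to every controllable linear plant \cite{HPR,CGP}, so Kalman's rank condition decides whether arbitrary densities can be connected. Brockett's program on the Liouville equation \cite{Brockett07} asks, further, which maps of the state space a common feedback can produce. Large classes of nonlinear maps can be realized \cite{Raginsky}, and so can every orientation-preserving linear map, over any horizon \cite{AG}. In all of these results each agent measures its full state.

Ito and Dong \cite{ID} point out that sensors often deliver only linear views of the state. They build a sliced controller from one-dimensional transport problems and analyze its averaged form for Gaussian marginals and the single integrator. Their sequel \cite{ID2} adds energy bounds and realizations for linear plants. The direction of the slice, however, ranges over the whole sphere, whereas a physical sensor is a fixed matrix $C$. Partial observations, and designs that respect reachability and observability, are left as future directions in \cite{ID}. Two questions come before any such design: which laws can be reached by a feedback $u=k(t,Cx)$, and how much energy is lost by not seeing the state?

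We give three answers. First, we find an algebraic condition that is necessary and sufficient for approximate steering between arbitrary laws over arbitrary horizons. Controllability and observability are not enough. There are exactly two further obstructions: conservation of volume when $CB=0$, and a sign obstruction for single-input single-output plants. Second, for controllable and observable plants with $CB=0$, we compute the closure of the reachable set at every horizon. Third, we characterize the controllable plants for which partial observation costs no energy. One output is never enough, while two independent outputs suffice in every dimension, provided that the plant is observable and $CB\ne0$.

Earlier work on steering with output feedback treats means and covariances, using controllers with memory \cite{CGP15,MT}. Memoryless time-varying gains have been studied for stabilization \cite{Brockett99,MA} and for sampled-data nullification \cite{AW}. Approximate controllability on groups of volume-preserving or Hamiltonian diffeomorphisms is studied in \cite{KPS,AK,BP}, and \cite{KPS} relates it to rearrangements of densities for mechanical systems. To our knowledge, the three characterizations above have not appeared before. We credit the techniques that we borrow where they are used.

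Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:maps} identifies linear maps (\textbf{Proposition}~\ref{prop:linear}) and nonlinear flows (\textbf{Proposition}~\ref{prop:flows}) that a fixed view generates. Section~\ref{sec:main} states the criterion (\textbf{Theorem}~\ref{thm:criterion}), the reachable set for $CB=0$ (\textbf{Theorem}~\ref{thm:volume}), and the energy identity (\textbf{Proposition}~\ref{prop:imitate} and \textbf{Theorem}~\ref{thm:energy}). Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
Let $\calP_2$ be the set of probability measures on $\R^n$ with finite second moment, equipped with the quadratic Wasserstein distance $W_2$. Let $\calP_2^{\rm ac}$ be the subset of measures with a density. We write $F\#\mu$ for a push-forward, $|S|$ for the Lebesgue measure of a set, and $\GL^+(n)$ for the real matrices with positive determinant. Throughout, $n\ge2$ and
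\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad u=k(t,Cx),\qquad x(0)\sim\rho_0 .
\end{equation}
The plant is \emph{minimal} if $(A,B)$ is controllable and $(A,C)$ is observable.

An \emph{output feedback on $[0,T]$} is a function $k(t,y)$, measurable in $t$, such that $\|k(t,0)\|\le L$ and $\|k(t,y)-k(t,y')\|\le L\|y-y'\|$ for some constant $L$. It may be designed with knowledge of the marginals. We denote by $\calR_T(\rho_0)$ the $W_2$-closure of the set of laws of $x(T)$ obtained from such feedbacks.

For exact steering we let the gain grow near the terminal time, as in \cite{ID}. An \emph{output feedback on $[0,T)$} is a function whose restriction to each $[0,T']$, $T'<T$, is an output feedback. If its energy $\E\int_0^T\|u\|^2\rmd t$ is finite, then $x(t)$ converges almost surely and in mean square as $t\nearrow T$. Let $J_{\rm out}(\rho_0,\rho_f,T)\in[0,\infty]$ be the infimum of the energy over those feedbacks for which the limit has law $\rho_f$.

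For controllable $(A,B)$, put $G_t=\int_0^te^{-sA}BB^\top e^{-sA^\top}\rmd s$. The unique minimum-energy input from $x_0$ to $x_1$ is $B^\top e^{-tA^\top}G_T^{-1}(e^{-TA}x_1-x_0)$. Comparing each trajectory with it gives
\begin{equation}\label{eq:full}
J_{\rm out}\ \ge\ J_{\rm full}:=\min_\gamma\int\bigl\|G_T^{-1/2}(e^{-TA}x_1-x_0)\bigr\|^2\gamma(\rmd x_0,\rmd x_1),
\end{equation}
where $\gamma$ ranges over the couplings of $\rho_0$ and $\rho_f$. For $\rho_0\in\calP_2^{\rm ac}$ and $\rho_f\in\calP_2$, Brenier's theorem and a linear change of variables show that the minimum is attained by a map \cite{HPR,CGP}.

\section{Maps Generated by a Fixed View}\label{sec:maps}
Set $\calV=\operatorname{im}B$ and $\calW=\operatorname{im}C^\top$. For $v\in\calV$, $w\in\calW$, and a Lipschitz function $\varphi$, the field $v\varphi(w^\top x)$ has the form $Bk(Cx)$. In the coordinates $\xi=e^{-tA}x$ the drift disappears, and this field becomes
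\begin{equation}\label{eq:ridge}
v(t)\,\varphi\bigl(w(t)^\top\xi\bigr),\qquad v(t):=e^{-tA}v,\quad w(t):=e^{tA^\top}w .
\end{equation}
Thus the drift moves the slice. The slices lie on prescribed curves and must be used in chronological order, and this ordering is the main difficulty.

When $\rank B=\rank C=1$ and $CB\ne0$, choose $b\in\calV$ and $c\in\calW$ with $c^\top b=1$, and put
\[
\Delta:=c^\top A^2b-(c^\top Ab)^2 .
\]
This number does not depend on the choice. For scalar input and output it has the sign of $(CB)(CA^2B)-(CAB)^2$. Our condition is
\begin{equation}\tag{S}\label{eq:S}
\text{the plant is minimal},\qquad CB\ne0,\qquad \Delta<0\ \text{ if }\rank B=\rank C=1 .
\end{equation}

Let $\|F\|_*=\sup_\xi\|F(\xi)\|/(1+\|\xi\|)$. Let $\calF$ be the set of Lipschitz maps that, for \emph{every} $t_0<t_1$, are $\|\cdot\|_*$-limits of closed-loop maps $\xi(t_0)\mapsto\xi(t_1)$. By splitting the interval, we see that $\calF$ is closed under composition. It also contains every Lipschitz $\|\cdot\|_*$-limit of its elements, and
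\begin{equation}\label{eq:FR}
(e^{TA}F)\#\rho_0\in\calR_T(\rho_0)\qquad(F\in\calF,\ \rho_0\in\calP_2).
\end{equation}
We begin with linear gains. The proof is in Appendix~\ref{app:linear}.

\begin{proposition}\label{prop:linear}
{\rm(a)} Assume \eqref{eq:S}. For every $T>0$, every element of $\calG:=\GL^+(n)$ is the transition matrix of $\dot x=(A+BK(t)C)x$ over $[0,T]$ for some bounded measurable $K$. In particular, $\calG\subset\calF$.

{\rm(b)} Assume that the plant is minimal and $CB=0$. Let $\calG$ be the group generated by the matrices $I+v(t)w(t)^\top$ with $v\in\calV$, $w\in\calW$, $t\in\R$. Then $\calG$ is $\SL(n)$ or the symplectic group of a nondegenerate alternating form, and $\calG\subset\calF$.
\end{proposition}

For $C=I$, part (a) is the strong controllability theorem of \cite{AG}. Our proof uses the Lie saturation method of Jurdjevic and Kupka \cite{Jurdjevic}. The Lie algebras generated by scalar feedback loops were classified in \cite{Brockett83}; the point here is that the group elements are attained in forward time and arbitrarily fast.

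Conjugating \eqref{eq:ridge} by these linear maps turns one view into many. This gives the next result, proved in Appendix~\ref{app:flows}.

\begin{proposition}\label{prop:flows}
In either case of Proposition~\ref{prop:linear}, let $\fg$ be the Lie algebra of $\calG$. Then $\calF$ contains the flow maps of every smooth compactly supported vector field whose Jacobian takes values in $\fg$.
\end{proposition}

\section{Distribution Steering by Output Feedback}\label{sec:main}

\subsection{Reachability between arbitrary measures}
The first theorem shows that \eqref{eq:S} is the exact condition, and that Gaussian marginals already detect every obstruction. It is proved in Appendix~\ref{app:criterion}.

\begin{theorem}\label{thm:criterion}
For the plant \eqref{eq:plant} with $n\ge2$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\calR_T(\rho_0)=\calP_2$ for all $T>0$ and all $\rho_0\in\calP_2^{\rm ac}$.
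\item[\rm(ii)] $\rho_f\in\calR_T(\rho_0)$ for all $T>0$ and all nondegenerate Gaussians $\rho_0,\rho_f$.
\item[\rm(iii)] For all $T>0$ and all nondegenerate Gaussians $\rho_0,\rho_f$, some affine output feedback on $[0,T]$ gives $x(T)\sim\rho_f$.
\item[\rm(iv)] Condition \eqref{eq:S} holds.
\end{enumerate}
\end{theorem}

The sign of $\Delta$ matters for the following reason. Two agents with the same output receive the same input, so the drift alone decides in which direction their outputs cross. When $\Delta\ge0$, this restricts how much an ensemble can be contracted or expanded in a short time, whatever the gain.

\subsection{Reachability when $CB=0$}
If $CB=0$, the closed-loop field has divergence $\tr A$ for every feedback. To describe the consequence, define the concentration function
\[
M_\rho(s):=\sup\{\rho(S): S\text{ Borel},\ |S|\le s\},\qquad s\ge0 .
\]
Volume turns out to be the only restriction, for every relative degree and even when a symplectic form is preserved. The proof is in Appendix~\ref{app:volume}.

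\begin{theorem}\label{thm:volume}
Assume that the plant is minimal and $CB=0$. For all $T>0$ and $\rho_0\in\calP_2^{\rm ac}$,
\begin{equation}\label{eq:major}
\calR_T(\rho_0)=\bigl\{\rho_f\in\calP_2:\ M_{\rho_f}(e^{T\tr A}s)\le M_{\rho_0}(s)\text{ for all }s\ge0\bigr\}.
\end{equation}
\end{theorem}

For nondegenerate Gaussians, $M_{\calN(m,\Sigma)}(s)=M_{\calN(0,I)}(s/\sqrt{\det\Sigma})$. The condition therefore reads $\det\Sigma_f\ge e^{2T\tr A}\det\Sigma_0$. Affine feedback can only give equality.

\subsection{Relationship between output feedback and optimal transport}
The constructions above may use a great deal of energy. With two outputs and $CB\neq0$, an output feedback can instead imitate any controller that knows the initial state.

\begin{proposition}\label{prop:imitate}
Assume that the plant is minimal, $CB\ne0$, and $\rank C\ge2$. Let $x(0)$ have any law $\mu$. Let $u^*(t,x(0))$ be a measurable input with $\E\int_0^T\|u^*\|^2\rmd t<\infty$, and let $x^*$ be its trajectory. For every $\eps>0$ there is an output feedback on $[0,T)$ such that
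\[
\E\int_0^T\|u-u^*\|^2\rmd t\le\eps,\qquad \lim_{t\nearrow T}x(t)=x^*(T)\quad\text{almost surely}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:imitate}, uses short pulses with the inverse-remaining-time gain of \cite{ID}. Each pulse rounds one projection of the state to a fine lattice. A bounded number of pulses gathers almost all of the mass into finitely many clusters, at almost no cost. Generic curves in an output space of dimension at least two do not meet at the same time, so the output then identifies each cluster. The use of cheap small perturbations of the state to carry information goes back to \cite{Bismut}.

Applying Proposition~\ref{prop:imitate} to the optimal transport input gives one half of our last theorem. See Appendix~\ref{app:energy}.

\begin{theorem}\label{thm:energy}
Let $(A,B)$ be controllable and $n\ge2$. The identity
\[
J_{\rm out}(\rho_0,\rho_f,T)=J_{\rm full}(\rho_0,\rho_f,T)
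\]
holds for all $T>0$, $\rho_0\in\calP_2^{\rm ac}$, and $\rho_f\in\calP_2$ if and only if $(A,C)$ is observable, $CB\ne0$, and $\rank C\ge2$.
\end{theorem}

\begin{remark}
The theorem concerns an infimum, and we do not claim that it is attained. The nearly optimal feedbacks have large Lipschitz constants and rely on noise-free measurements.
\end{remark}

\section{Examples}\label{sec:examples}
\emph{One rotating slice.} Consider the single-direction actuation $\dot z=\theta(t)k(t,\theta(t)^\top z)$ of \cite{ID}, with $\theta(t)=e^{-t\Omega}\theta_0$. Here $\Omega$ is skew-symmetric and $\theta_0$ is a cyclic unit vector for $\Omega$. The state $x=e^{t\Omega}z$ obeys \eqref{eq:plant} with $(A,B,C)=(\Omega,\theta_0,\theta_0^\top)$, and $\Delta=-\|\Omega\theta_0\|^2<0$. Hence any arc of this curve of directions, however short, suffices to steer every $\rho_0\in\calP_2^{\rm ac}$ arbitrarily close to every $\rho_f\in\calP_2$.

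\emph{A spring.} Let $\dot x_1=x_2$ and $\dot x_2=-\alpha x_1+u$. With a velocity sensor, $\Delta=-\alpha$, so \eqref{eq:S} holds exactly when $\alpha>0$. With a position sensor, Theorem~\ref{thm:volume} applies for every $\alpha$.

\emph{A chain of integrators.} Let $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=u$, with $n\ge3$. Each of the outputs $x_1$, $x_1+x_n$, and $(x_1,x_n)$ gives a minimal plant. The first has the reachable set \eqref{eq:major}. The second has $\Delta\ge0$, so some Gaussian transfers over short horizons are impossible even approximately. The third gives $J_{\rm out}=J_{\rm full}$ with one actuator and two sensors, for every $n$.

\section{Concluding Remarks}\label{sec:conclusion}
For a noise-free minimal plant, the ranks of $B$ and $C$ and the first three Markov parameters decide whether memoryless output feedback can steer approximately between arbitrary laws over arbitrary horizons. When $CB=0$, the closure of the reachable set is given by a concentration inequality. When $CB\ne0$ and $\rank C\geq2$, exact steering is possible at an energy arbitrarily close to the optimal transport cost.

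We have not settled (i) long horizons for single-input single-output plants with $\Delta\ge0$; (ii) exact steering and its cost with one output; or (iii) the trade-off between energy, gain, and measurement noise.

\begin{thebibliography}{99}\small
\bibitem{BB} J.-D. Benamou and Y. Brenier, ``A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem,'' \emph{Numer. Math.}, vol. 84, 2000.
\bibitem{HPR} A. Hindawi, J.-B. Pomet, and L. Rifford, ``Mass transportation with LQ cost functions,'' \emph{Acta Appl. Math.}, vol. 113, 2011.
\bibitem{CGP} Y. Chen, T. T. Georgiou, and M. Pavon, ``Optimal transport over a linear dynamical system,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017.
\bibitem{Brockett07} R. W. Brockett, ``Optimal control of the Liouville equation,'' \emph{AMS/IP Stud. Adv. Math.}, vol. 39, 2007.
\bibitem{Raginsky} M. Raginsky, ``Some remarks on controllability of the Liouville equation,'' arXiv:2404.14683.
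\bibitem{AG} M. Abdelgalil and T. T. Georgiou, ``Collective steering in finite time: controllability on $\GL^+(n,\R)$,'' arXiv:2411.18766.
\bibitem{ID} K. Ito and A. Dong, ``Sliced Wasserstein steering between Gaussian measures,'' arXiv:2604.22807.
\bibitem{ID2} K. Ito and A. Dong, ``Distribution steering via sliced optimal transport control,'' arXiv:2608.12828.
\bibitem{CGP15} Y. Chen, T. T. Georgiou, and M. Pavon, ``Steering state statistics with output feedback,'' arXiv:1504.00874.
\bibitem{MT} D. Moustroufis and P. Tsiotras, ``Data-driven covariance steering with output feedback,'' arXiv:2604.01547.
\bibitem{Brockett99} R. W. Brockett, ``A stabilization problem,'' in \emph{Open Problems in Mathematical Systems and Control Theory}, Springer, 1999.
\bibitem{MA} L. Moreau and D. Aeyels, ``Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree,'' \emph{Systems Control Lett.}, vol. 51, 2004.
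\bibitem{AW} Z. Artstein and G. Weiss, ``State nullification by memoryless output feedback,'' \emph{Math. Control Signals Systems}, vol. 17, 2005.
\bibitem{KPS} B. Kazandjian, E. Pozzoli, and M. Sigalotti, ``Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations,'' preprint, 2025.
\bibitem{AK} A. Agrachev and B. Kazandjian, ``Approximate controllability on the group of volume-preserving diffeomorphisms,'' arXiv:2601.16939.
\bibitem{BP} K. Beauchard and E. Pozzoli, ``Small-time controllability of affine systems and quadratic Lie brackets,'' arXiv:2611.02293.
\bibitem{Jurdjevic} V. Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.
\bibitem{Brockett83} R. W. Brockett, ``Linear feedback systems and the groups of Galois and Lie,'' \emph{Linear Algebra Appl.}, vol. 50, 1983.
\bibitem{Bismut} J.-M. Bismut, ``An example of interaction between information and control: the transparency of a game,'' \emph{IEEE Trans. Automat. Control}, vol. 18, 1973.
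\bibitem{McL} J. McLaughlin, ``Some groups generated by transvections,'' \emph{Arch. Math.}, vol. 18, 1967.
\bibitem{JTZ} P. Jin, Y. Tang, and A. Zhu, ``Unit triangular factorization of the matrix symplectic group,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 41, 2020.
\bibitem{RZ} D. Ruiz-Balet and E. Zuazua, ``Neural ODE control for classification, approximation, and transport,'' \emph{SIAM Rev.}, vol. 65, 2023.
\bibitem{MPS} J. Mallet-Paret and H. L. Smith, ``The Poincar\'e--Bendixson theorem for monotone cyclic feedback systems,'' \emph{J. Dynam. Differential Equations}, vol. 2, 1990.
\bibitem{BG} Y. Brenier and W. Gangbo, ``$L^p$ approximation of maps by diffeomorphisms,'' \emph{Calc. Var. Partial Differential Equations}, vol. 16, 2003.
\bibitem{Ryff} J. V. Ryff, ``Orbits of $L^1$-functions under doubly stochastic transformations,'' \emph{Trans. Amer. Math. Soc.}, vol. 117, 1965.
\end{thebibliography}

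\appendix

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

\subsection*{Part (a)}
Let $\calT_t$ be the set of transition matrices over $[0,t]$. Let $\mathcal S=\bigcap_{\tau>0}\overline{\bigcup_{t\le\tau}\calT_t}$, with closures taken in $\GL^+(n)$. This is a closed semigroup. By the Trotter and commutator product formulas,
\[
\fw=\{X:e^{sX}\in\mathcal S\text{ for all }s\ge0\}
\]
is a closed convex cone, and $\fh=\fw\cap(-\fw)$ is a Lie algebra. High gain shows that $vw^\top\in\fh$ for all $v\in\calV$ and $w\in\calW$. Choose a maximal pair of subspaces $\calV'\supset\calV$, $\calW'\supset\calW$ with this property. Fix $b\in\calV$ and $c\in\calW$ with $c^\top b=1$. We use three facts.

\emph{(F1) If $v\in\calV'$, $w\in\calW'$, and $w^\top v\ge0$, then $Avw^\top\in\fw$ and $vw^\top A\in\fw$.}
Suppose first that $w^\top v=1$. Put $P=vw^\top$ and $g_r=e^{(\log r)P}=I+(r-1)P$. Then $g_r^{\pm1}\in\mathcal S$ and
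\[
g_r^{-1}e^{sA/r}g_r\longrightarrow e^{s(I-P)AP}\qquad(r\to\infty).
\]
The drift acts only for time $s/r$, so $(I-P)AP\in\fw$. Since $PAP\in\R P$, we get $AP\in\fw$. Exchanging $g_r$ and $g_r^{-1}$ gives $PA\in\fw$. Scaling covers $w^\top v>0$. If $w^\top v=0$, then $(w+\eps c)^\top(v+\eps b)>0$ for small $\eps$ of a suitable sign, and we pass to the limit.

\emph{(F2) If $p^\top b=c^\top q=0$, $p^\top q<0$, and $bp^\top,qc^\top\in\fw$, then $bp^\top,qc^\top\in\fh$.}
The matrix $X=bp^\top+qc^\top$ satisfies $Xb=q$ and $Xq=(p^\top q)b$, and it vanishes on the complementary subspace $\{c,p\}^\perp$. Thus $e^{sX}$ is periodic, and $-X\in\fw$. Hence $-bp^\top=-X+qc^\top\in\fw$, and likewise $-qc^\top\in\fw$.

\emph{(F3) If $zw^\top\in\fh$ for some $w\in\calW'$ not orthogonal to $\calV'$, then $z\in\calV'$. If $v\ell^\top\in\fh$ for some $v\in\calV'$ not orthogonal to $\calW'$, then $\ell\in\calW'$.}
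Take $v\in\calV'$ with $w^\top v=1$. For every $w'\in\calW'$ we have $[zw^\top,vw'^\top]=zw'^\top-(w'^\top z)vw^\top$, so $zw'^\top\in\fh$. Maximality gives the first claim. The second follows by transposition.

Suppose that the pairing $w^\top v$ on $\calV'\times\calW'$ has rank one. Put
\begin{equation}\label{eq:pq}
p=A^\top c-(c^\top Ab)c,\qquad q=Ab-(c^\top Ab)b .
\end{equation}
By (F1), $bp^\top,qc^\top\in\fw$. The subspace $\calV_0=\calV'\cap c^\perp$ is orthogonal to $\calW'$, so it lies in $\ker C$. For $v\in\calV_0$, (F1) applied to $\pm v$, followed by (F3), gives $Av\in\calV'$. If $\calV_0\ne0$, observability implies that $\calV_0$ is not $A$-invariant. Then some $v\in\calV_0$ has $p^\top v=c^\top Av=-1$. Now (F2), with $v$ in place of $q$, and (F3) give $p\in\calW'$. This contradicts $v\perp\calW'$.

Hence $\calV'=\R b$. The transposed argument, which uses controllability, gives $\calW'=\R c$. So $\rank B=\rank C=1$, and $p^\top q=\Delta<0$. By (F2) and (F3), $p\in\R c$, which contradicts $c^\top q=0$.

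The pairing therefore has rank at least two. For each $v\in\calV'$ there is then a $w\in\calW'$ that is orthogonal to $v$ but not to $\calV'$. By (F1) and (F3), $Av\in\calV'$. Controllability gives $\calV'=\R^n$, and similarly $\calW'=\R^n$. Thus $\fh$ contains all matrices and $\mathcal S=\GL^+(n)$. Appending free motion shows that every $\calT_T$, $T>0$, is dense in $\GL^+(n)$.

It remains to pass from density to equality. The conjugates of $P=bc^\top$ span all matrices, so we may choose a basis $g_i^{-1}Pg_i$, $1\le i\le n^2$, with $g_i\in\GL^+(n)$. By density, some gain has a transition matrix $g(t)$ that passes close to each $g_i$, at distinct times $t_i\in(0,T)$. Add $\lambda_iP/\eps$ to $BKC$ on $[t_i,t_i+\eps]$. At $\lambda=0$, the derivative of $g(T)$ in $\lambda_i$ is $g(T)\eps^{-1}\int_{t_i}^{t_i+\eps}g^{-1}Pg\,\rmd t$. These matrices form a basis for small $\eps$, so $\calT_T$ has an interior point. The product of a dense set and a nonempty open set is the whole group. Hence $\calT_{2T}=\GL^+(n)$.

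\subsection*{Part (b)}
Call $I+\lambda v(t)w(t)^\top$ a \emph{kick at time $t$}. Since $w^\top v=0$, it equals $\exp(\lambda v(t)w(t)^\top)$, and it is a limit of high-gain transition matrices in the coordinates $\xi$. For an open interval $J$, let $\calI(J)$ be the set of finite products of kicks at times in $J$, with later kicks on the left. It suffices to identify $\calG$ and prove that $\calI(J)=\calG$.

\emph{Step 1: the group.} Let a $\calG$-invariant subspace contain $\xi\neq0$. By observability, some $w\in\calW$ has $w(t)^\top\xi\ne0$ on an interval. The subspace contains $v(t)$ for all these $t$ and all $v\in\calV$, so it is $\R^n$ by controllability. McLaughlin's theorem \cite{McL} states that, over a field with more than two elements, an irreducible subgroup of $\SL(n)$ generated by full transvection groups $\{I+\lambda z\ell^\top\}_\lambda$, $\ell^\top z=0$, is $\SL(n)$ or a symplectic group. This identifies $\calG$.

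\emph{Step 2: $\calI(J)$ takes any nonzero vector to any other.} Apply Lemma~\ref{lem:chain} of Appendix~\ref{app:chain} with $L(t,v)=Ce^{tA}$. Here $D=0$ by observability, and each free step is performed by a kick.

\emph{Step 3: $\calI(J)$ has an interior point in $\calG$.} We use Krener's accessibility argument (see \cite{Jurdjevic}). Regard each ordered product as a function of its parameters $\lambda_i$. Choose a product and a parameter value at which the differential has the largest possible rank. Near that value, the image is a submanifold. Appending a kick cannot increase the rank, so the fields $g\mapsto v(t)w(t)^\top g$ are tangent to this submanifold for all later $t\in J$. So are their brackets. By analyticity, the span of the matrices $v(t)w(t)^\top$ over an interval of times equals their span over $\R$, which generates $\fg$. Hence the submanifold is open in $\calG$.

\emph{Step 4: for each rank-one $Y=z\ell^\top\in\fg$, the set $\calI(J)$ contains a coset $g\,e^{\R Y}$.} Fix nonzero $b\in\calV$ and $c\in\calW$. If $g\in\calG$ and $gz=b(t)$, then
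\begin{equation}\label{eq:insert}
\bigl(I+\lambda b(t)c(t)^\top\bigr)g=g\bigl(I+\lambda z\ell'^\top\bigr),\qquad \ell'=g^\top c(t)\in z^\perp\setminus\{0\}.
\end{equation}
Step 2 provides such a $g$ using kicks before time $t$. In the symplectic case, which includes $n=2$, the condition $z\ell'^\top\in\fg$ forces $\ell'\in\R\ell$, and we are done.

Now let $\calG=\SL(n)$ with $n\ge3$. Suppose that kicks in an initial part of $J$ produce the set $g_0\{I+z\ell^\top:\ell\in U\}$ for a proper subspace $U$ of $z^\perp$. This holds with $U=0$. Let $J'$ be a later subinterval and let $t\in J$ be later still. By Step 3 followed by Step 2, there is an interior point $g$ of $\calI(J')g_0$ with $gz=b(t)$. The stabilizer of $z$ acts transitively on $z^\perp\setminus\{0\}$ by transposition. Multiplying $g$ on the right by an element of this stabilizer close to $I$, we can therefore ensure that $\ell'\notin U$. By \eqref{eq:insert}, we obtain the set $g\{I+z\ell^\top:\ell\in U+\R\ell'\}$. After $n-1$ repetitions, $U=z^\perp$.

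\emph{Step 5: conclusion.} Let $Y_1,\dots,Y_N\in\fg$ have rank one. If the set $g\,e^{\R Y_j}\cdots e^{\R Y_1}$ has been obtained, apply Step 4 to $gY_{j+1}g^{-1}$ on a later subinterval. By induction, $\calI(J)\supset g\,e^{\R Y_N}\cdots e^{\R Y_1}$ for some $g\in\calG$.

For a suitable fixed list $Y_1,\dots,Y_N$, this product is all of $\calG$. For $\SL(n)$, this is Gaussian elimination. For the symplectic group, every element is, in Darboux coordinates, a product of at most nine matrices $\left[\begin{smallmatrix}I&S\\0&I\end{smallmatrix}\right]$ or $\left[\begin{smallmatrix}I&0\\S&I\end{smallmatrix}\right]$ with $S$ symmetric \cite{JTZ}. We expand each $S$ in a fixed basis of symmetric rank-one matrices. Hence $\calI(J)=\calG$. \qed

\section{Proof of Proposition~\ref{prop:flows}}\label{app:flows}
Let $\mathcal X$ be the set of bounded Lipschitz fields whose flow maps, for all real times, lie in $\calF$. The Trotter formula converges uniformly for such fields, so $\mathcal X$ is a vector space.

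Fix nonzero $b\in\calV$ and $c\in\calW$, with $c^\top b=1$ in case (a). Let $\varphi$ be bounded and Lipschitz. Apply $Bu=\eps^{-1}b\varphi(c^\top x)$ on $[t,t+\eps]$. By Gronwall's inequality, the resulting map converges in $\|\cdot\|_*$, as $\eps\to0$, to the time-one map of the autonomous field $b(t)\varphi(c(t)^\top\xi)$. We may precede it by any $g\in\calG$ and follow it by $g^{-1}$.

The groups in case (b) act transitively, up to scalars, on the rank-one elements of $\fg$. The group $\GL^+(n)$ does so on those with nonzero trace. Scalars can be absorbed into $\varphi$. Hence $v\varphi(w^\top\xi)\in\mathcal X$ whenever $0\ne vw^\top\in\fg$; in case (a) with $w^\top v=0$, write $v=(v+w)-w$. Taking $\varphi=1$ gives all constant fields.

Let $X$ be a field as in the statement, and periodize it on a large cube $[-R,R]^n$. Since $DX$ takes values in $\fg$, the real and imaginary parts $v$ of the Fourier coefficient at frequency $w$ satisfy $vw^\top\in\fg$. So the Fej\'er means lie in $\mathcal X$. Letting $R\to\infty$, we obtain uniformly bounded fields in $\mathcal X$ that converge to $X$ locally uniformly. Their flow maps converge locally uniformly and have uniformly bounded displacements. They therefore converge in $\|\cdot\|_*$. \qed

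\section{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}
Each of (i) and (iii) implies (ii).

\emph{(iv) implies (iii).} Let a bounded input $\bar u$ generate a trajectory $m(t)$ from the initial mean to the target mean. By Proposition~\ref{prop:linear}(a), choose $K$ with transition matrix $\Sigma_f^{1/2}\Sigma_0^{-1/2}$. Take $u=\bar u+K(Cx-Cm)$.

\emph{(iv) implies (i).} We contract cells and move their centers, as in \cite{RZ}. Some map $\Psi\in L^2(\rho_0)$ pushes $\rho_0$ to $e^{-TA}\#\rho_f$. By \eqref{eq:FR}, it suffices to approximate $\Psi$ in $L^2(\rho_0)$ by elements of $\calF$. By density, we may assume that $\Psi$ is continuous, equals the identity outside an open cube $Q$, and maps $Q$ into itself.

Divide $Q$ into small cubes with centers $z_i$. A flow supported in their interiors sends each cube into an arbitrarily small neighborhood of its center, apart from a set of arbitrarily small $\rho_0$-mass. Since $n\ge2$, removing finitely many points does not disconnect $Q$. Further flows supported in $Q$ can thus move the $z_i$, one at a time, to distinct points close to $\Psi(z_i)$. The composition lies in $\calF$ by Proposition~\ref{prop:flows}. It preserves the bounded set $Q$, so it approximates $\Psi$ in $L^2(\rho_0)$.

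\emph{(ii) implies (iv).} Let $\delta$ denote the difference of two closed-loop trajectories. We will use the following obstruction:
\begin{equation}\label{eq:N}
\delta(0)\in U\ \Longrightarrow\ \|\delta(T)\|\ge\beta\qquad\text{for every output feedback},
\end{equation}
for some $T,\beta>0$ and some nonempty open set $U$. Draw the two initial states independently from $\calN(0,I)$. Then \eqref{eq:N} bounds $\E\|\delta(T)\|^2$ from below, uniformly in the feedback. So $\calN(0,\eps^2I)\notin\calR_T(\calN(0,I))$ for small $\eps$.

The same property with $\delta(0)$ and $\delta(T)$ exchanged also contradicts (ii). Indeed, if the terminal laws tend to $\calN(0,I)$, the lower limit of the probability of $\delta(T)\in U$ is at least $\calN(0,2I)(U)>0$. This is impossible from $\calN(0,\eps^2I)$ with $\eps$ small.

If $(A,B)$ is not controllable, some nonzero functional $\ell^\top e^{-tA}\delta(t)$ is constant, and \eqref{eq:N} holds. If $(A,C)$ is not observable, take a unit vector $\zeta$ with $Ce^{tA}\zeta\equiv0$. Every closed-loop map satisfies $F(x+s\zeta)=F(x)+se^{TA}\zeta$. Starting from $\calN(0,I)$, the terminal covariance thus has trace at least $\|e^{TA}\zeta\|^2$, and (ii) fails. If $CB=0$, then (ii) fails by the inclusion ``$\subset$'' in \eqref{eq:major}, whose proof uses only $CB=0$.

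There remains a minimal plant with $\rank B=\rank C=1$, $c^\top b=1$, and $\Delta\ge0$. Define $p,q$ by \eqref{eq:pq}, and note that $p\ne0$ by observability. Put
\[
Z=(I-bc^\top)A(I-bc^\top),\quad H(t)=p^\top e^{tZ}q,\quad y=c^\top\delta,\quad f=p^\top\delta .
\]
The feedback is Lipschitz, so $\dot\delta=A\delta+\kappa_0(t)by$ with $\kappa_0$ bounded and measurable. The vector $z=\delta-by$ satisfies $\dot z=Zz+qy$. With $\kappa=\kappa_0+c^\top Ab$, we get
\begin{equation}\label{eq:volterra}
\dot y=\kappa y+f,\qquad f(t)=p^\top e^{tZ}\delta(0)+\int_0^tH(t-s)y(s)\,\rmd s .
\end{equation}
The function $H$ is analytic and $H(0)=\Delta\ge0$, so the following three cases are exhaustive.

\emph{Case 1: $H\ge0$ on some $[0,T]$.} For small $T$, the set
\[
U=\{\delta:c^\top\delta>0,\ p^\top e^{tZ}\delta>1\text{ for all }t\in[0,T]\}
\]
is open and nonempty. Let $\delta(0)\in U$. As long as $y\ge0$, we have $f>1$, and so $ye^{-\int\kappa}$ increases. Hence $y>0$ throughout, and $f(T)>1$. This gives \eqref{eq:N}.

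\emph{Case 2: $H\ge0$ on some $[-T,0]$.} Reversing time replaces $A$ by $-A$ and $H(t)$ by $H(-t)$. Case 1 then gives \eqref{eq:N} with $\delta(0)$ and $\delta(T)$ exchanged.

\emph{Case 3: $H(t)=-\gamma t^\nu/\nu!+O(t^{\nu+1})$ with $\gamma>0$ and $\nu\ge2$ even.} We follow sign changes along a chain of integrators, in the spirit of \cite{MPS}, with errors controlled uniformly in $\kappa$.

Here $f'=p^\top Z\delta$ and $f''=p^\top Z^2\delta$. The vectors $p$ and $Z^\top p$ are independent, since $p^\top Z^{\nu-1}q=0\ne p^\top Z^\nu q$. Choose a bounded nonempty open set $U$ on which $f(0)>0$ and $f'(0)>1$. Define $a$ by
\[
a^{(\nu)}=-\gamma y,\qquad a(0)=f'(0),\qquad a^{(j)}(0)=0\quad(0<j<\nu).
\]
Differentiate \eqref{eq:volterra} and apply Taylor's formula with integral remainder to $H'$. This gives $f'=a+\eta$, where
\[
\eta(t)=p^\top Z(e^{tZ}-I)\delta(0)-\frac1\gamma\int_0^tH^{(\nu+1)}(t-s)\bigl(a(s)-a(0)\bigr)\rmd s .
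\]
Thus $\eta(0)=0$. Since $a(0)>1$, we have $|\eta'(t)|\le L\max_{[0,t]}|a|$ for $t\le1$, with $L$ independent of $\kappa$ and of $\delta(0)\in U$. Put $E(t)=\int_0^t|\eta'|$ and $N(t)=\max_{[0,t]}|f'|\ge1$. Choose $T\le1$ with $LT\le1/11$. Using $\max_{[0,t]}|a|\le N(t)+E(t)$, we obtain
\begin{equation}\label{eq:small}
E(t)\le N(t)/10,\qquad T|\eta'(t)|\le N(t)/10\qquad(0\le t\le T).
\end{equation}

Call $t_0$ \emph{regular with sign $s=\pm1$} if
\[
sf(t_0)\ge0,\qquad sa^{(j)}(t_0)\ge0\quad(0<j<\nu),\qquad sf'(t_0)\ge N(t_0)-4E(t_0).
\]
Time $0$ is regular. Let $t_0<T$ be regular, with $s=1$ by symmetry. Then $f>0$ just after $t_0$. Let $t_1$ be the next zero of $f$, or $T$ if there is none.

On $[t_0,t_1]$ the function $ye^{-\int\kappa}$ increases. So $a^{(\nu)}$ is first nonnegative and then nonpositive, where either phase may be empty. By successive integration, the same holds for $a^{(\nu-1)},\dots,a'$, with switching times $\tau_\nu\le\dots\le\tau_1$. Since $\nu\ge2$, the function $a$ is nondecreasing on $[t_0,\tau_1]$, and it is nonincreasing and concave on $[\tau_1,t_1]$. Put $\tilde a=a+\eta(t_0)$ and $\omega=E(t_1)-E(t_0)$. Then $\tilde a(t_0)=f'(t_0)>0$, and on $[t_0,t_1]$,
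\begin{equation}\label{eq:hump}
|f'-\tilde a|\le\omega,\qquad|\tilde a|\le\max\{\tilde a(\tau_1),-\tilde a(t_1)\}.
\end{equation}

Suppose that $f(t_1)=0$. Then $\int_{\tau_1}^{t_1}f'\le0$, and concavity gives $\tilde a(\tau_1)+\tilde a(t_1)\le2\omega$. (If $\tau_1=t_1$, this follows from $f'(t_1)\le0$.) By \eqref{eq:hump}, $|f'|\le-f'(t_1)+4\omega$ on $[t_0,t_1]$. Together with the regularity of $t_0$, this gives $-f'(t_1)\ge N(t_1)-4E(t_1)$. By \eqref{eq:small}, $a(t_0)>0>a(t_1)$. Hence $\tau_1<t_1$, and $a^{(j)}(t_1)\le0$ for $0<j<\nu$. So $t_1$ is regular with the opposite sign.

At these successive times the continuous function $f'$ alternates in sign and has modulus at least $3/5$. After finitely many steps we therefore reach an interval with $t_1=T$. There, concavity gives $\tilde a(\tau_1)\le|\tilde a(T)|+T|a'(T)|$. By regularity of $t_0$ and \eqref{eq:hump},
\begin{align*}
N(T)&\le|\tilde a(T)|+T|a'(T)|+4E(T)\\
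&\le|f'(T)|+T|f''(T)|+5E(T)+T|\eta'(T)| .
\end{align*}
Now \eqref{eq:small} yields $|p^\top Z\delta(T)|+T|p^\top Z^2\delta(T)|\ge2/5$, which gives \eqref{eq:N}. \qed

\section{Proof of Theorem~\ref{thm:volume}}\label{app:volume}
Put $\rho=e^{-TA}\#\rho_f$. The condition in \eqref{eq:major} then reads $M_\rho\le M_{\rho_0}$.

\emph{Necessity.} By mollification, we may restrict to feedbacks that are smooth in the output. Since $\tr(B\,Dk\,C)=\tr(Dk\,CB)=0$, the map $\xi(0)\mapsto\xi(T)$ preserves volume. So the law of $\xi(T)$ gives mass at most $M_{\rho_0}(|O|)$ to each open set $O$. This bound passes to weak limits. It extends to Borel sets by outer regularity and the continuity of $M_{\rho_0}$.

\emph{Sufficiency.} We combine permutations of cubes, as in \cite{BG}, with a discrete form of the majorization theorem of \cite{Ryff}. In the symplectic case we use Darboux coordinates. This changes neither the condition nor the $W_2$ topology.

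Consider two grid cubes with a common face. Their union is the product of a planar rectangle and an $(n-2)$-dimensional cube, and in the symplectic case we choose the plane to be that of a Darboux pair. Write the rectangle as $|\xi_1|\le r_1$, $|\xi_2|\le r_2$, and put
\[
\psi=\bigl((\xi_1/r_1)^{2j}+(\xi_2/r_2)^{2j}\bigr)^{1/j}.
\]
This function is even and homogeneous of degree two. All nonzero orbits of its planar Hamiltonian field therefore have the same period, and the half-period map is $-I$. For large $j$ and small $\eps$, the invariant set $\{\eps\le\psi\le1-\eps\}$ fills nearly all of the rectangle.

Let $\chi$ be a smooth cutoff supported inside the union of the cubes and away from $\xi_1=\xi_2=0$. Choose it equal to one near the product of this invariant set with a slightly smaller $(n-2)$-cube. Take the Hamiltonian field of $\chi\psi$, or the field $(-\partial_2,\partial_1,0,\dots,0)(\chi\psi)$ if $\calG=\SL(n)$. Its flow exchanges the two cubes up to a set of arbitrarily small volume. Such exchanges generate all permutations. By Proposition~\ref{prop:flows}, every permutation of the grid cubes of $Q=[-R,R]^n$ is thus realized, up to a set of arbitrarily small volume, by a volume-preserving $F\in\calF$ that is the identity outside $Q$.

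Put $\tau=\rho_0(Q^c)+\rho(Q^c)$ and fix $\eps>0$. Divide $Q$ into cubes $Q_i$ of side $\sigma\le\eps$, so small that the step function of cell averages of $\rho_0$ is within $\eps$ of $\rho_0$ in $L^1(Q)$. Let $\alpha_i=\rho_0(Q_i)$ and $\beta_i=\rho(Q_i)$. Since $M_\rho\le M_{\rho_0}$, any $j$ entries of $\beta$ sum to at most the sum of the $j$ largest entries of $\alpha$, plus $\tau+\eps$. The total sums differ by at most $\tau$.

Let $f$ be a vector with entries in $[-1,1]$, and let $\alpha^\pi$ be a permutation of $\alpha$ ordered like $f$. Apply the identity
\[
f^\top\beta=-\sum_i\beta_i+\int_{-1}^1\sum_{i:f_i>s}\beta_i\,\rmd s
\]
to both $\beta$ and $\alpha^\pi$. It gives $f^\top(\beta-\alpha^\pi)\le3\tau+2\eps$. By convex separation, some convex combination $\sum_\pi\theta_\pi\alpha^\pi$ lies within $3\tau+2\eps$ of $\beta$ in $\ell^1$.

Subdivide all the $Q_i$ in the same way into much smaller cubes. Assign to each $\pi$ a fraction of the positions close to $\theta_\pi$, and permute the subcubes in those positions according to $\pi$. Rounding, the step function, and the exceptional set each contribute an error of at most $\eps$. We obtain $F\in\calF$ with $\sum_i|F\#\rho_0(Q_i)-\beta_i|\le3\tau+5\eps$. Couple the common mass within each cube, and the rest arbitrarily. Then
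\[
W_2(F\#\rho_0,\rho)^2\le n\eps^2+2nR^2(3\tau+5\eps)+2\int_{Q^c}\|\xi\|^2\,\rmd(\rho_0+\rho).
\]
Let $\eps\to0$ and then $R\to\infty$. The second moments are finite, so $R^2\tau\to0$ and the bound tends to zero. By \eqref{eq:FR}, $\rho_f\in\calR_T(\rho_0)$. \qed

\section{Proof of Proposition~\ref{prop:imitate}}\label{app:imitate}
The assumptions of the proposition are in force in this appendix. Let $v\in\calV$ and $c\in\calW$ satisfy $c^\top v=1$. The \emph{pulse} $(t,v,c)$ of length $h$ is the feedback $Bu=-vc^\top x/r$ on $[t,t+h)$, where $r$ is the time remaining in the pulse. If $\dot y=-y/r+\beta$ with $|\beta|\le L$, then the time derivative of $y/r$ is $\beta/r$. Hence, with $y_0$ the initial value,
\begin{equation}\label{eq:pulse}
|y|/r\le|y_0|/h+L\log(h/r).
\end{equation}

During a pulse, $|c^\top x|+\|(I-vc^\top)x\|$ grows at a bounded exponential rate. By \eqref{eq:pulse}, $c^\top x\to0$ as $r\to0$, while $(I-vc^\top)x$ has a bounded derivative. So the transition matrix of the pulse, in the coordinates $\xi$, has a limit $\Pi_h(t,v,c)$. This limit is singular and continuous in $c$. Locally uniformly in $c$,
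\[
\Pi_h(t,v,c)=\Pi_0(t,v,c)+O(h),\qquad\Pi_0(t,v,c):=I-v(t)c(t)^\top .
\]

\begin{lemma}\label{lem:deadbeat}
For every open interval $J$ there are constants $N,R,h_0>0$ with the following property. For each $0<h<h_0$, there are at most $N$ disjoint pulses of length $h$ in $J$, with $\|v\|,\|c\|\le R$, whose matrices $\Pi_h$ have ordered product zero.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:chain} with the exterior product $L(t,v)\xi=Ce^{tA}\xi\wedge Cv$. A step is free when $Ce^{tA}\xi$ and $Cv$ are independent. We can then choose $c\in\calW$ with $c^\top v=1$ and with $c(t)^\top\xi$ arbitrary. So some $\Pi_0(t,v,c)$ performs the step.

The subspace $D$ is $A$-invariant. It is proper because $\rank C\ge2$ and $CB\ne0$. By controllability, $\calV\not\subset D$. Fix $b\in\calV\setminus D$ with $Cb\ne0$, and $c\in\calW$ with $c^\top b=1$.

We first annihilate one unit vector $\xi$. If $\xi\in D$, use observability to choose an early $t\in J$ with $Ce^{tA}\xi\ne0$. This vector equals $\alpha Cb$ with $\alpha\neq0$, so $\Pi_0(t,b,c)\xi=\xi-\alpha b(t)\notin D$. In either case, Lemma~\ref{lem:chain} now leads by free steps to $b(t_*)\notin D$, where $t_*\in J$ is later than all the steps.

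Let $(t_j,v_j,c_j)$, $1\le j\le n$, be the last $n$ steps, with starting points $\xi_{j-1}$. Replace $c_j$ by $c_j+\lambda_jw_j$, where $w_j\in\calW$, $w_j^\top v_j=0$, and $w_j(t_j)^\top\xi_{j-1}\ne0$. At $\lambda=0$, the Jacobian of the $n$ step lengths is triangular with nonzero diagonal. The directions $v_j(t_j)$ form a basis. Hence the endpoint is a local diffeomorphism of $\lambda$ near $0$.

The singular matrix $\Pi_h(t_*,b,c)$ has a kernel vector $b_h$ that tends to $b(t_*)$ as $h\to0$. Replace every $\Pi_0$ by $\Pi_h$, and $\xi$ by a nearby vector. On a small closed ball of parameters, the endpoint map stays continuous and changes uniformly little. By Brouwer's theorem it takes the value $b_h$, for all small $h$ and all vectors in a neighborhood of $\xi$. The final pulse $(t_*,b,c)$ annihilates $b_h$.

By compactness of the unit sphere, every vector can be annihilated with uniform bounds on $h$, on the number of pulses, and on $v,c$. Divide $J$ into $n$ parts. In each part, annihilate a nonzero vector in the range of the preceding product, if there is one. The rank drops each time.
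\end{proof}

\begin{lemma}\label{lem:cluster}
For every probability measure $\mu$ and every $\eps\in(0,1)$, there are a finite set $\mathcal Z$, output feedbacks $k_\ell$ on $[0,\eps]$, and sets $S_\ell$ with $\mu(S_\ell)\ge1-\eps$, such that
\[
\int_0^\eps\sup_y\|k_\ell(t,y)\|^2\rmd t\le\eps,\qquad\sup_{x(0)\in S_\ell}\dist\bigl(x(\eps),\mathcal Z\bigr)\to0\quad(\ell\to\infty).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:deadbeat} to $J=(0,\eps)$, and choose a ball of $\mu$-mass at least $1-\eps/2$. Trajectories from this ball with energy at most one are uniformly bounded. Along them, $|c^\top x|\le L$ and $|c^\top Ax|\le L$ for all $\|c\|\le R$, where $L$ does not depend on $h$.

Put $\theta=\eps/(8N)$ and $\sigma=h^{2/3}$. Let $\varphi$ be Lipschitz and $\sigma$-periodic, with $\varphi(y)=y$ for $|y|\le(\frac12-\theta)\sigma$. Replace each pulse by
\[
Bu=-v\,\operatorname{sat}_{\Lambda(r)}\!\Bigl(\frac{\varphi(c^\top x-\alpha)}{r}\Bigr),\qquad \Lambda(r)=\frac\sigma h+L\log\frac hr .
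\]
Here $\operatorname{sat}_\Lambda$ clips to $[-\Lambda,\Lambda]$, and $u$ is the solution of least norm. Set $u=0$ when $r<1/\ell$ and between pulses. This defines an output feedback $k_\ell$. We have $\int_0^h\Lambda^2\rmd r\le2h^{1/3}+4L^2h$. Fix $h<h_0$ so small that the required energy bound holds and $Lh<\theta\sigma$.

For each $\ell$, choose the offsets $\alpha\in[0,\sigma)$ one after another. Averaging over $\alpha$ shows that, at the start of each pulse, we can have
\begin{equation}\label{eq:good}
\dist(c^\top x-\alpha,\sigma\mathbb Z)\le(\tfrac12-2\theta)\sigma
\end{equation}
outside a set of mass at most $4\theta$. Let $S_\ell$ consist of the initial states in the ball for which \eqref{eq:good} holds at every pulse. Then $\mu(S_\ell)\ge1-\eps$.

For such a state and a given pulse, let $j\sigma$ be the nearest lattice point and put $y=c^\top x-\alpha-j\sigma$. While the feedback stays in its linear range, \eqref{eq:pulse} gives $|y|/r<\Lambda(r)$ and $|y|\le|y_0|+Lh<(\frac12-\theta)\sigma$. So it never leaves that range.

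Group the points of $S_\ell$ by their lists of integers $j$. The number of groups is bounded independently of $\ell$. Within a group, differences of trajectories follow the linear pulses cut off at $r=1/\ell$. The corresponding transition matrix tends to zero by Lemma~\ref{lem:deadbeat}. Hence the diameters of the groups at time $\eps$ tend to zero. Their positions are bounded, so along a subsequence they converge to finitely many points.
\end{proof}

\emph{Approximation of the input.} We first show that inputs generated by output feedbacks on $[0,T]$ are dense in $L^2(\rmd t\otimes\mu)$. By density, we may assume that $u^*$ is Lipschitz and bounded by a constant $U_0$. Take $\eps<\min\{1,T/2\}$, apply Lemma~\ref{lem:cluster}, and write $\mathcal Z=\{z_i\}$. By observability and analyticity, there is $\tau\in(\eps,2\eps)$ at which the outputs $Ce^{(\tau-\eps)A}z_i$ are distinct. Use zero input on $[\eps,\tau]$.

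On $[\tau,T]$, let $x_i$ start from $e^{(\tau-\eps)A}z_i$ and use the input
\[
u_i(t)=u^*(t,e^{-\eps A}z_i)+B^\top e^{-tA^\top}\zeta_i .
\]
For $t>\tau$, the derivative of $x_i(t)$ in $\zeta_i$ is the invertible matrix $e^{tA}(G_t-G_\tau)$. For $i\neq j$, the equation $Cx_i(t)=Cx_j(t)$ therefore defines a $C^1$ submanifold of codimension $\rank C\ge2$ in the variables $(t,\zeta)$. Its projection to the variables $\zeta$ has measure zero. Hence we can choose $\zeta$ so that the added inputs have norm at most $\eps$ and the outputs $Cx_i(t)$ are distinct for all $t\in[\tau,T]$.

Let $0\le\chi\le1$ be Lipschitz with $\chi(0)=1$, supported in a ball whose radius is less than half the minimum separation of these outputs. On $[\tau,T]$, use
\[
k(t,y)=\sum_i\chi\bigl(y-Cx_i(t)\bigr)u_i(t).
\]
This feedback is bounded by $U_0+1$, does not depend on $\ell$, and has the $x_i$ as closed-loop trajectories.

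Suppose that $x(0)\in S_\ell$ and that $z_i$ is the point of $\mathcal Z$ nearest to $x(\eps)$. By Gronwall's inequality, $u-u_i\to0$ on $[\tau,T]$ as $\ell\to\infty$, uniformly over such states. Moreover, $\int_0^\eps\|u\|\le\eps$, so $\|x(0)-e^{-\eps A}z_i\|\le O(\eps)+o(1)$. Thus $\|u-u^*\|\le O(\eps)+o(1)$ on $[\tau,T]\times S_\ell$. The interval $[0,\tau]$ and the complement of $S_\ell$ each contribute $O(\eps)$ to $\E\int\|u-u^*\|^2$. The implied constants depend only on $A,B,T,u^*$. This proves density.

\emph{The exact endpoint.} Let $t_j=T(1-2^{-j})$ and $u^0=u^*$. Suppose that $u^j\in L^2(\rmd t\otimes\mu)$ reaches $x^*(T)$ and is generated by an output feedback on $[0,t_j]$. The map $x(0)\mapsto x(t_j)$ is a homeomorphism, so $u^j$ can be written as a function of $t$ and $x(t_j)$. Approximate it on $[t_j,t_{j+1}]$ by an output feedback. Cancel the resulting endpoint error by adding the minimum-energy correction on $[t_{j+1},T]$, and call the new input $u^{j+1}$.

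The correction is a bounded linear function of the approximation error. We can therefore ensure that $\|u^{j+1}-u^j\|_{L^2}\le2^{-j-1}\sqrt\eps$, with $\eps$ as in the proposition. The inputs converge in $L^2$ to the input of an output feedback on $[0,T)$. This limit is within $\sqrt\eps$ of $u^*$ and reaches $x^*(T)$ almost surely. \qed

\section{Proof of Theorem~\ref{thm:energy}}\label{app:energy}
\emph{Sufficiency.} Let $u^*$ be the minimum-energy input associated with the optimal map in \eqref{eq:full}. Proposition~\ref{prop:imitate} gives $J_{\rm out}\le J_{\rm full}$, and \eqref{eq:full} gives the reverse inequality.

\emph{Necessity.} If the identity always holds, then $J_{\rm out}$ is always finite. Switching a finite-energy feedback off shortly before $T$ gives statement (i) of Theorem~\ref{thm:criterion}. So the plant is observable and $CB\ne0$. It remains to exclude $\calW=\R c$. We do so for any fixed $T>0$.

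By observability, $c$ and $A^\top c$ are independent. Choose $z$ with $c^\top z=0$ and $c^\top Az=1$. Since $c^\top BB^\top c>0$, the vectors $z$ and $BB^\top c$ are independent. Choose $\lambda$ with $z^\top\lambda=0$ and $c^\top BB^\top\lambda=-2$, and put $z_1=e^{TA}(z+G_T\lambda)$. The minimum-energy trajectory from $z$ to $z_1$ has $c^\top\dot x(0)=-1$. So, for some $t_1\in(0,T)$,
\begin{equation}\label{eq:cross}
c^\top Ax>0\ \text{ on }[0,t_1],\qquad c^\top x(t_1)<0 .
\end{equation}
Also $z^\top G_T^{-1}e^{-TA}z_1=z^\top G_T^{-1}z>0$. Hence it is strictly cheaper to go from $z$ to $z_1$ than to $-z_1$.

Choose a small closed ball $O\subset\{c^\top x>0\}$ near $z$, such that this comparison and \eqref{eq:cross} persist for the minimum-energy trajectories from $O$ to $z_1$. Let $\rho_0$ be uniform on $O\cup(-O)$, and let $\rho_f$ have equal atoms at $\pm z_1$. Then $J_{\rm full}$ is the expected cost of going to the cheaper atom.

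Suppose that $J_{\rm out}=J_{\rm full}$, and take a minimizing sequence of feedbacks. The excess of each agent's energy over this cheaper cost is nonnegative and tends to zero in $L^1(\rho_0)$. Along a subsequence it tends to zero almost everywhere, and in particular at some pair $\pm x_0$ with $x_0\in O$. These two agents eventually end at $\pm z_1$. Their excess energies are then the squared $L^2$ distances of their inputs from the optimal ones. So their trajectories converge uniformly to the optimal trajectories.

Far enough along the sequence, their difference $\delta$ therefore satisfies $c^\top\delta(0)>0$ and \eqref{eq:cross}. But the feedback is Lipschitz on $[0,t_1]$ and depends only on $c^\top x$. Thus
\[
\frac{\rmd}{\rmd t}c^\top\delta=\kappa(t)\,c^\top\delta+c^\top A\delta
\]
with $\kappa$ bounded. This forces $c^\top\delta(t_1)>0$, a contradiction. \qed

\section{An Auxiliary Lemma}\label{app:chain}
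\begin{lemma}\label{lem:chain}
Let $(A,B)$ be controllable. Let $L(t,v)$ be linear maps on $\R^n$, real analytic in $(t,v)\in\R\times\calV$, with $L(t,v)v(t)=0$. Put $D=\bigcap_{t,v}\ker L(t,v)$. Call a step $\xi\mapsto\xi+\alpha v(t)$, $\alpha\in\R$, \emph{free} if $L(t,v)\xi\ne0$. Then any $\xi,\xi'\notin D$ are joined by $2n$ free steps at increasing times in any given open interval, and the last $n$ directions $v(t)$ can be taken to form a basis.
\end{lemma}

\begin{proof}
By analyticity, the pairs $(t,v)$ with $L(t,v)\xi\ne0$ are open and dense. By controllability, the vectors $v(t)$ span $\R^n$ over every interval of times. We can therefore choose $n$ such pairs $(t_j,v_j)$, at increasing times in the first half of the interval, whose directions form a basis.

Each $\zeta\in\R^n$ is uniquely $\xi+\sum_j\alpha_jv_j(t_j)$. The $j$th step fails to be free exactly when
\[
L(t_j,v_j)\Bigl(\xi+\sum_{i<j}\alpha_iv_i(t_i)\Bigr)=0 .
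\]
This is an affine condition on $\zeta$, and it is false at $\zeta=\xi$. Hence all $n$ steps are free for $\zeta$ outside finitely many proper affine subspaces.

Since $L(t,v)v(t)=0$, freeness can equally be tested at the endpoint of a step. The same construction therefore applies backward from $\xi'$ in the second half of the interval. Choose $\zeta$ outside both exceptional sets.
\end{proof}

\end{document}
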